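# Why Is a Markov Chain's Memory Hard to Learn?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chierichetti, Kumar, Raghavan, and Sarlós showed that learning a Markov chain of constant order $k$ on $n$ states takes $\Omega(n^k)$ observations, and that telling order $k$ from order $k-1$ takes $\Omega(n^{(k-1)/2})$. We give a simpler proof. A single formula defines the hard chains for both claims and for every order, and every chain it defines has exactly the intended order. The argument yields the stronger bounds $\Omega(n^{k+1})$ and $\Omega(n^{k/2})$.

**Keywords.** Markov chains, Order estimation, Lower bounds

## 1. INTRODUCTION

A Markov chain of order $k$ chooses its next state by looking at its last $k$ states. Chierichetti et al. [3] fit such chains to browsing data and find that order one is not enough. That finding is experimental. Their main mathematical result, Lemma 5 of [3], says that learning the chain, or just its order, can require very long trails. It holds even if (i) an approximate answer suffices, (ii) errors are averaged at stationarity, and (iii) every transition is uniform on its support. We ask how simply this can be proved.

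The proof in [3] builds a chain from $k$ layers, three special states, and four transition rules, and hides a random table in the last layer. For learning, it must account for the share of time spent in that layer. For order estimation, it introduces a second, constrained distribution on tables. It then needs the further claim that a random table gives the intended order with high probability.

We keep the random table and change the chain. The table is applied to a sliding window of independent letters, and its output is masked by a random bit that was displayed $k$ steps earlier. The window makes all steps alike, which removes the layers, the special states, and the accounting. The mask fixes the order and the stationary distribution *for every table*, which removes the high-probability claim. The chain of order $k-1$ is the same formula with $k-1$ in place of $k$. The mask also keeps the chain far from all chains of lower order, as (i) and (ii) require for order estimation; this is left implicit in [3].

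Section 2 discusses earlier work and Section 3 fixes notation. Section 4 contains the entire proof. Section 5, on which the proof does not depend, checks other ways of observing the chain.

## 2. RELATED WORK

The proof in [3] is the simplest one we know that covers both claims. Two of its ideas are reused here: unread entries of a random table cannot be guessed, and the order is hidden until some context repeats.

Gagie [4] gave a short birthday argument showing that $\Omega(n^{k/2})$ symbols are needed to tell a deterministic $k$th order source from a uniform memoryless one. He also noted the collision probability for overlapping windows that we use. His result does not treat learning, or an alternative of order exactly $k-1$. Minimax estimation of first order chains is studied in [6, 8]. Han et al. [5] determined the Kullback–Leibler prediction risk of higher order chains by information-theoretic methods, and the scale $n^{k+1}$ appears there. Thus both of our exponents have precedents, and our contribution is the construction and the proof it allows.

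The remaining tools are classical. The mask is a one-time pad [7], and pairing tables by flipping entries is in the style of Assouad [1]. That a random function looks like noise until an input repeats is also the usual way to analyze encryption modes [2]. No cited result is assumed below.

## 3. PRELIMINARIES

Let $S$ be a set of $n$ states, let $[q]=\{1,\dots,q\}$, and let $\oplus$ denote addition modulo 2.

DEFINITION 1 (ORDER). *A chain $M$ of order at most $k$ assigns to each history $h\in S^k$ a next-state distribution $M(h)$, called a row. Its order is the least $j$ such that $M(h)$ depends only on the last $j$ states of $h$.*

DEFINITION 2 (ERROR). *If $M$ has stationary distribution $\pi$ on $S^k$, the error of a guess $N$ is $\sum_h \pi(h)\,\|M(h)-N(h)\|_1$.*

For our chains $\pi$ will be uniform, so the error is the metric

$$d(M,N)=n^{-k}\sum_{h\in S^k}\|M(h)-N(h)\|_1 .$$

As in the proof in [3], the hard chain is drawn from a known family, since any one chain could be built into the algorithm. Success in guessing the order is measured by the advantage over a coin toss. Algorithms may be randomized and computationally unbounded.

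## 4. LEARNING THE CHAIN AND ITS ORDER

We now prove both lower bounds, with explicit constants.

THEOREM 3. *Let $n=4q$. There are families $\mathcal F_0,\mathcal F_1,\dots$ of chains on the same $n$ states with the following properties. Each chain in $\mathcal F_k$ has order exactly $k$ and is at distance at least $1$ from every chain of lower order. Each of its rows is uniform on $n/2$ states, and its unique stationary distribution on $S^k$ is uniform.*

*Let $k\ge1$, and let an algorithm observe $T$ consecutive states of a stationary walk on $M$.*

*(a) If $M$ is uniform in $\mathcal F_k$, the algorithm's guess $N$ satisfies*
$$\mathbb E\,d(M,N)\ \ge\ 1-\frac{T}{q^{k+1}}.$$

*(b) If $j$ is uniform in $\{k-1,k\}$ and $M$ is uniform in $\mathcal F_j$, the algorithm guesses $j$ with probability at most*
$$\frac12+\frac{T^2}{4q^k}.$$

PROOF. Let $S=[q]\times\{0,1\}\times\{0,1\}$, and call the coordinates of a state its *letter*, *key*, and *check bit*. Take independent uniform letters $Z_t$ and keys $U_t$, for $t\in\mathbb Z$. For a table $f:[q]^{k+1}\to\{0,1\}$, set

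$$X_t=\bigl(Z_t,\ U_t,\ U_{t-k}\oplus f(W_t)\bigr),\qquad W_t=(Z_{t-k},\dots,Z_t). \tag{1}$$

The pair $(Z_t,U_t)$ is independent of the past, and all other variables in (1) can be read from the previous $k$ states. So (1) is a stationary walk on a chain $M_f$ of order at most $k$. Each row is uniform on $2q$ successors, one for each new letter and key. Let $\mathcal F_k$ consist of all the $M_f$.

*Stationarity.* Condition on any history at time $0$. The states $X_{k+1},\dots,X_{2k}$ have fresh letters and keys, and their check bits are masked by the further fresh keys $U_1,\dots,U_k$. They are therefore uniform on $S^k$, so the uniform distribution is the only stationary one.

*Order.* Let $k\ge1$, and let $h'$ be the history $h$ with its oldest key flipped. This flips the check bit of every successor, so $\|M_f(h)-M_f(h')\|_1=2$. A chain $N$ of lower order has $N(h)=N(h')$, so its errors at $h$ and $h'$ sum to at least $2$. Averaging over $h$ gives $d(M_f,N)\ge1$. In particular, $M_f$ has order exactly $k$.

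*Claim (a).* For a given history, new letter, and new key, the successors under $M_f$ and $M_g$ differ exactly when $f$ and $g$ disagree on the resulting window of $k+1$ letters. Hence

$$d(M_f,M_g)=2\Pr_{w\in[q]^{k+1}}[f(w)\ne g(w)]. \tag{2}$$

Fix the letters, the keys, and the algorithm's coins. Let $f'$ be $f$ with every entry flipped except those at $W_1,\dots,W_T$. The tables $f$ and $f'$ produce the same $X_1,\dots,X_T$, and thus the same guess $N$. By the triangle inequality and (2),

$$d(M_f,N)+d(M_{f'},N)\ \ge\ 2\bigl(1-T/q^{k+1}\bigr).$$

Since $f\mapsto f'$ is a bijection, averaging over $f$ proves (a).

*Claim (b).* Use the same letters and keys for both values of $j$. The windows of the order $k-1$ chain are $V_t=(Z_{t-k+1},\dots,Z_t)$. Fix letters and keys for which $V_1,\dots,V_T$ are distinct; then $W_1,\dots,W_T$ are distinct too. For either $j$, the walk reads $T$ different entries of a uniform table, so its check bits are uniform on $\{0,1\}^T$. The guess is then correct with probability $1/2$.

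For $s<t$, the event $V_s=V_t$ asks each of the $k$ letters of $V_t$ to equal a specified earlier letter. Revealing the letters in time order gives

$$\Pr[V_s=V_t]=q^{-k}, \tag{3}$$

whether or not the windows overlap. Some window therefore repeats with probability $p\le T^2/(2q^k)$, and the guess is correct with probability at most $(1-p)/2+p=1/2+p/2$. □

By (a), an expected error of at most $1/2$ requires $T\ge\frac12(n/4)^{k+1}$. By (b), an advantage of $\varepsilon$ in guessing the order requires $T\ge2\sqrt{\varepsilon}\,(n/4)^{k/2}$. For constant $k$, these imply both claims of Lemma 5 of [3], under all three conditions (i)–(iii).

## 5. ROBUSTNESS

The bounds do not come from slow mixing, since the chains are exactly stationary after $2k$ steps from any history. They also survive the following changes to the setting.

**Other values of $n$.** The proof in [3] also makes a divisibility assumption. To remove ours, take $q=\lfloor n/4\rfloor$ and add up to three states that are never entered. When one appears in a history, treat it as a fixed state of $S$. Stationary walks and errors are unchanged.

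**Predicting the walk's own next step.** Suppose $T\ge k$ and the algorithm must guess only the row at the final history $h=(X_{T-k+1},\dots,X_T)$. This history is the same for $f$ and $f'$. The distance $\|M_f(h)-M_{f'}(h)\|_1$ is twice the probability, over $Z_{T+1}$, that $W_{T+1}\notin\{W_1,\dots,W_T\}$. By (3) with $k+1$ in place of $k$, its expectation is at least $2(1-T/q^{k+1})$. So the bound in (a) holds for this loss too.

**Several trails.** Suppose the algorithm sees independent stationary trails whose prescribed lengths sum to $T$. At most $T$ entries are read, and (3) also holds for windows from different trails. The proof is unchanged.

**Starting from a reset.** Suppose instead that every trail starts after a fixed history $(x,\dots,x)$. The proof of (a) is unchanged. In (b), equation (3) still holds for every pair of positions of which at least one is at time $k$ or later in its trail, so we may exclude collisions between such pairs at the same cost. At a time $t<k$, the letter $Z_{t-k}$ and the keys $U_{t-k},U_{t-k+1}$ all come from $x$. These early positions therefore have the same masks and the same pattern of repeated windows under both orders. The observations again have the same conditional law for both values of $j$, and (b) follows.
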